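\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\tr}{^\intercal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lagrangian Reformulation for Smooth Objectives:\\
Necessary and Sufficient Conditions beyond Linear Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

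\begin{document}
\maketitle

\begin{abstract}
Moving constraints into the objective opens a nonconvex problem to solvers that accept only simple feasible sets, provided that a finite multiplier preserves the optimal solutions. Quintero, Vera and Zuluaga proved that such a multiplier exists when the infeasible points form a closed set. For Lipschitz objectives, exact penalty theory gives the same conclusion under a linear error bound.

We show that neither hypothesis is needed when the objective has a Lipschitz gradient. We characterize the constraint systems that have a Lagrangian reformulation for all such objectives, and we find the smallest multiplier that works for given Lipschitz constants. For $C^2$ constraints on a locally polyhedral set, the necessary and sufficient condition is Guignard's constraint qualification together with a square-root error bound. For quadratic constraints on a polytope, it is a finite condition on faces and edges. As applications, we settle a question of Quintero, Vera and Zuluaga on mixed-integer problems, and obtain polynomial reformulations of complementarity and nonnegative orthogonality constraints that have no linear error bound.
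\end{abstract}

\section{Introduction}
\label{sec:intro}

Many solvers for nonconvex optimization, classical and quantum, minimize a function over a simple set such as a box, a polytope or a product of spheres. Any further constraint has to be written into the objective. For binary quadratic problems with linear constraints this can be done without changing the optimal solutions~\cite{Las}. With continuous variables, the penalized problems may approach the original one only as the multiplier tends to infinity.

We study this issue in the setting of Quintero, Vera and Zuluaga~\cite{QVZ}. Let $\D\subseteq\R^n$ be compact, and let $f,h_1,\dots,h_m$ be continuous, with each $h_j\ge0$ on $\D$. Consider the problem
\begin{equation}\tag{P}\label{P}
\min\{f(x): h_1(x)=\dots=h_m(x)=0,\ x\in\D\}
\end{equation}
and, for $y\in\R^m$, its relaxation
\begin{equation}\tag{$D_y$}\label{Dy}
\min_{x\in\D}\ f(x)+\sum_{j=1}^m y_jh_j(x).
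\end{equation}
The relaxation is a \emph{Lagrangian reformulation} of~\eqref{P} if the two optimal values agree. It is \emph{equivalent} to~\eqref{P} if the optimal solutions agree as well. Put $h=\sum_jh_j$. Let $\F$ be the feasible set of~\eqref{P}, assumed nonempty, let $f^*=\min_\F f$, and let $d(x)=\dist(x,\F)$.

The main theorem of~\cite{QVZ} states that if $\D\setminus\F$ is closed, then~\eqref{Dy} is equivalent to~\eqref{P} whenever
\begin{equation}\label{eq:QVZ}
\min_j y_j>\frac{f^*-\min_\D f}{\inf_{\D\setminus\F}h}.
\end{equation}
This covers finite sets $\D$, but on a connected set the hypothesis forces $\F=\D$. The standard way to go further is a \emph{linear error bound}, $d\le\kappa h$ on $\D$, which gives a reformulation for every Lipschitz objective~\cite[Prop.~2.4.3]{Cla}. That bound already fails for $h=x_1x_2$ on the unit square.

We determine the exact hypothesis for \emph{smooth} objectives, meaning those with a Lipschitz gradient. A linear error bound says that each $x\in\D$ can be moved to a feasible point at a cost proportional to $h(x)$. For a smooth objective one may first take a random step of mean zero, and pay only for its variance. This leads to the function
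\begin{equation}\label{eq:omega}
\omega_{G,L}(x):=\inf\Big\{G\,\E\,d(V)+\tfrac L2\,\E\|V-x\|^2:\ V\text{ a random vector in }\R^n,\ \E V=x\Big\},
\end{equation}
where $G$ and $L$ stand for Lipschitz constants of $f$ and $\nabla f$. Write $\omega=\omega_{1,1}$. Section~\ref{sec:char} proves the following equivalences. Each condition is strictly weaker than the one above it.

\begin{center}
\begin{tabular}{lll}
\toprule
A reformulation exists for & if and only if & \\
\midrule
all continuous $f$ & $\D\setminus\F$ is closed & Proposition~\ref{prop:rough}\\
all $C^1$ functions $f$ & $d\le\kappa h$ for some $\kappa$ & Proposition~\ref{prop:rough}\\
all smooth $f$, with $y$ depending only on $G,L$ & $\omega\le\kappa h$ for some $\kappa$ & Theorem~\ref{thm:uniform}\\
all smooth $f$ & condition~\eqref{W} holds & Theorem~\ref{thm:pointwise}\\
\bottomrule
\end{tabular}
\end{center}

The first two rows show that the earlier hypotheses can be weakened only by restricting the objective. Theorem~\ref{thm:uniform} also gives the best possible multiplier. Our central result, Theorem~\ref{thm:guignard}, makes the last two rows verifiable when $h$ is $C^2$ and $\D$ is locally polyhedral. Both then hold if and only if Guignard's constraint qualification holds on $\F$ and $d^2\le\kappa h$. Guignard's condition~\cite{Gui} is known to characterize the existence of Karush--Kuhn--Tucker multipliers for all objectives~\cite{GT}. Thus, in this setting, a square-root error bound is exactly what must be added to obtain a global reformulation.

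Section~\ref{sec:apps} gives three applications. For quadratic constraints on a polytope we obtain a finite criterion and an explicit multiplier of polynomial size (Theorem~\ref{thm:edge}). We then decide when the pure binary equivalences of~\cite{QVZ} extend to mixed-integer problems, the question with which that article ends (Corollary~\ref{cor:mixed}). Finally, we treat nonnegative orthogonality constraints (Corollary~\ref{cor:orth}).

Earlier general results are of two kinds. For a single objective, exactness is equivalent to calmness of the value function~\cite{Bur,Dol}, which, like~\cite[Prop.~3]{QVZ}, involves the unknown optimal value. For classes of objectives, the usual hypotheses are linear error bounds or constraint qualifications that imply them~\cite{BO,Cla,Dol}; see~\cite{GM,JPT} for recent versions. They cover concave penalties on polytopes~\cite{LPN}. Under a square-root error bound, that theory gives exactness of the nonsmooth penalty $\sqrt h$~\cite{LPR}, whereas we obtain exactness of $h$ itself. Exact duality results for mixed-integer problems likewise use unsquared norms~\cite{FAS,GAD,LS}. For the bilinear complementarity penalty, local results under linear independence or second-order assumptions are in~\cite{HR,RWr}.

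Two of our tools have earlier sources. The function $\omega_{G,L}$ is the proximal hull of $Gd$~\cite[Ex.~1.44]{RW}. Carlsson~\cite{Car} showed that replacing a regularizer by its proximal hull preserves the global minimizers of least-squares problems, and this is the closest antecedent of the sufficiency part of Theorem~\ref{thm:uniform}. Lemma~\ref{lem:round} uses the mass shifting of Motzkin and Straus~\cite{MS} in the randomized form familiar from dependent rounding~\cite{Sri}. It is related to the copositive completion theorem of~\cite{HJR}. To our knowledge, the characterizations in Theorems~\ref{thm:uniform}--\ref{thm:edge} are new.

Section~\ref{sec:prelim} collects three lemmas. Sections~\ref{sec:char} and~\ref{sec:apps} contain the results just described, and Section~\ref{sec:final} discusses their limits.

\section{Preliminaries}
\label{sec:prelim}

The assumptions made on~\eqref{P} in the introduction hold throughout. Norms are Euclidean, and a supremum over an empty set is $0$. Random vectors take finitely many values, and $\Var V=\E\|V-\E V\|^2$.

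For $G,L>0$, let $\cS_{G,L}$ be the set of $G$-Lipschitz functions on $\R^n$ with an $L$-Lipschitz gradient. A function with a locally Lipschitz gradient near $\D$ agrees on $\D$ with a member of some $\cS_{G,L}$, as one sees by multiplying it by a cutoff function. Define
\[
y(f):=\sup_{x\in\D\setminus\F}\frac{\max\{f^*-f(x),0\}}{h(x)}.
\]
Part (i) of the next lemma is a quantitative form of~\cite[Prop.~3]{QVZ}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item If $\min_jy_j\ge y(f)$, then~\eqref{Dy} is a Lagrangian reformulation of~\eqref{P}. If $\min_jy_j>y(f)$, the problems are equivalent. Conversely, every Lagrangian reformulation has $\|y\|_\infty\ge y(f)$.
\item Let $\varphi$ be continuous on $\D$. If every point of $\F$ has a neighborhood in $\D$ on which $\varphi$ is at most a multiple of $h$, then $\varphi\le\kappa h$ on $\D$ for some $\kappa$.
\end{enumerate}
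\end{lemma}

\begin{proof}
(i) The objective of~\eqref{Dy} equals $f$ on $\F$. On $\D\setminus\F$ it lies between $f+(\min_jy_j)h$ and $f+\|y\|_\infty h$, and $h>0$ there. The three claims follow.
(ii) Cover $\F$ by finitely many such open neighborhoods. On the compact remainder of $\D$, the function $\varphi$ is bounded and $h$ is bounded away from zero.
\end{proof}

Suppose that $g$ has an $L$-Lipschitz gradient on a convex set $S$. Then $g(v)\le g(x)+\nabla g(x)\tr(v-x)+\frac L2\|v-x\|^2$ on $S$. Hence every random vector $V$ in $S$ with mean $x$ satisfies
\begin{equation}\label{eq:jensen}
\E\,g(V)\le g(x)+\tfrac L2\Var V.
\end{equation}
If $S\supseteq\D$ and $g=f$ is also $G$-Lipschitz on $S$, then $f^*\le f(V)+G\,d(V)$. Therefore
\begin{equation}\label{eq:cost}
f^*-f(x)\le G\,\E\,d(V)+\tfrac L2\Var V.
\end{equation}
The following lemma shows that nothing is lost in this estimate.

\begin{lemma}\label{lem:omega}
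The function $\omega_{G,L}$ is $G$-Lipschitz and satisfies $0\le\omega_{G,L}\le Gd$. For every $x\in\R^n$,
\[
\omega_{G,L}(x)=\max\{f^*-f(x): f\in\cS_{G,L}\}.
\]
\end{lemma}

\begin{proof}
Translating $V$ in~\eqref{eq:omega} gives the Lipschitz property, and taking $V=x$ gives $\omega_{G,L}\le Gd$. By~\eqref{eq:cost}, $f^*-f(x)\le\omega_{G,L}(x)$ for all $f\in\cS_{G,L}$. We construct an $f$ that attains equality. The function
\[
z\mapsto\omega_{G,L}(z)+\tfrac L2\|z\|^2=\inf_{\E V=z}\E\big[G\,d(V)+\tfrac L2\|V\|^2\big]
\]
is finite, and it is convex because distributions can be mixed. Let $Lc$ be a subgradient at $x$. Then
\begin{equation}\label{eq:support}
\omega_{G,L}(z)+\tfrac L2\|z-c\|^2\ \ge\ \omega_{G,L}(x)+\tfrac L2\|x-c\|^2=:\alpha\qquad\text{for all }z.
\end{equation}
Let $f(u)=\min_z\{G\|u-z\|+\frac L2\|z-c\|^2\}$. This is the Huber function, whose gradient is the projection of $L(u-c)$ onto the ball of radius $G$. Thus $f\in\cS_{G,L}$. For $u\in\F$ we have $G\|u-z\|\ge G\,d(z)\ge\omega_{G,L}(z)$, so~\eqref{eq:support} gives $f^*\ge\alpha$. Taking $z=x$ gives $f(x)\le\alpha-\omega_{G,L}(x)$.
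\end{proof}

The last lemma supplies random steps of small variance.

\begin{lemma}\label{lem:round}
Let $q$ be a polynomial of degree at most two that is nonnegative on $S=\conv\{v_1,\dots,v_N\}$ and vanishes at every $v_i$. Put $b_{ij}=\nabla q(v_i)\tr(v_j-v_i)$. Let $\kappa\ge0$ satisfy $\|v_i-v_j\|^2\le\kappa b_{ij}$ whenever $b_{ij}>0$. Then every $x\in S$ is the mean of a random vector $U$ in $S$ with $q(U)=0$ and $\Var U\le\kappa q(x)$.
\end{lemma}

\begin{proof}
We have $b_{ij}\ge0$ because $v_i$ minimizes $q$ on $S$. The polar form
\begin{equation}\label{eq:polar}
B_q(u,v):=q(u)+\tfrac12\nabla q(u)\tr(v-u)
\end{equation}
is symmetric and affine in each argument, and $B_q(u,u)=q(u)$. So a convex combination $x=\sum_i\lambda_iv_i$ has $q(x)=\sum_{i<j}b_{ij}\lambda_i\lambda_j$.

We use induction on the number of positive weights. If $q(x)=0$, take $U=x$. Otherwise choose $i,j$ with $b_{ij}\lambda_i\lambda_j>0$. Let $X=x+\tau(v_i-v_j)$, where $\tau=\lambda_j$ with probability $\lambda_i/(\lambda_i+\lambda_j)$ and $\tau=-\lambda_i$ otherwise. Then $\E\tau=0$ and $\E\tau^2=\lambda_i\lambda_j$. Hence $\E\,q(X)=q(x)-b_{ij}\lambda_i\lambda_j$, and
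\[
\Var X=\lambda_i\lambda_j\|v_i-v_j\|^2\le\kappa\big(q(x)-\E\,q(X)\big).
\]
Both values of $X$ have fewer positive weights than $x$. Apply the induction hypothesis to each. The resulting $U$ has mean $x$, and the law of total variance gives $\Var U\le\Var X+\kappa\,\E\,q(X)\le\kappa q(x)$.
\end{proof}

\section{Characterizing reformulations for classes of objectives}
\label{sec:char}

We first show how far the known hypotheses reach. We then characterize reformulation for smooth objectives under arbitrary constraints, and finally specialize to $C^2$ constraints. Fix a $C^\infty$ function $\chi:\R^n\to[0,1]$ with $\chi(0)=1$ and support in the open ball of radius $1/2$.

\subsection{Objectives without a Lipschitz gradient}

\begin{proposition}\label{prop:rough}
\begin{enumerate}[label=(\roman*)]
\item Problem~\eqref{P} has a Lagrangian reformulation for every continuous $f$ if and only if $\D\setminus\F$ is closed.
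\item It has one for every $f\in C^1(\R^n)$ if and only if $d\le\kappa h$ on $\D$ for some $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency is known: use~\eqref{eq:QVZ} in (i), and $f^*-f\le Gd$ in (ii), with $G$ a Lipschitz constant of $f$ on $\D$.

For necessity in (i), take $f=-\sqrt h$. If $y(f)<\infty$, then $h$ is bounded away from zero on $\D\setminus\F$, so this set is closed.

For necessity in (ii), suppose that $x_k\in\D\setminus\F$ and $\epsilon_k:=(h(x_k)/d(x_k))^{1/2}\to0$. By compactness $d_k:=d(x_k)\to0$, and we may assume $d_{k+1}\le d_k/4$. The terms of $f(u)=-\sum_k\epsilon_kd_k\,\chi((u-x_k)/d_k)$ have disjoint supports that miss $\F$. The terms and their gradients tend uniformly to zero, so $f\in C^1$. Also $f^*=0$, and $y(f)\ge1/\epsilon_k$ for every $k$.
\end{proof}

\subsection{The optimal multiplier}

\begin{theorem}[Optimal multiplier]\label{thm:uniform}
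Let $G,L>0$ and $Y_{G,L}:=\sup_{x\in\D\setminus\F}\omega_{G,L}(x)/h(x)$.
\begin{enumerate}[label=(\roman*)]
\item For every $f\in\cS_{G,L}$, problem~\eqref{Dy} is a Lagrangian reformulation of~\eqref{P} if $\min_jy_j\ge Y_{G,L}$, and is equivalent to~\eqref{P} if $\min_jy_j>Y_{G,L}$.
\item This threshold is best possible: $Y_{G,L}=\sup\{y(f):f\in\cS_{G,L}\}$.
\item One multiplier serves all $f\in\cS_{G,L}$ if and only if
\begin{equation}\tag{U}\label{U}
\omega\le\kappa h\ \text{ on }\D\text{ for some }\kappa.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (ii) follows from Lemma~\ref{lem:omega} by exchanging the suprema over $f$ and $x$. Lemma~\ref{lem:basic}(i) then gives (i), and shows that one multiplier serves $\cS_{G,L}$ exactly when $Y_{G,L}<\infty$. Statement (iii) follows because $\min\{G,L\}\,\omega\le\omega_{G,L}\le\max\{G,L\}\,\omega$.
\end{proof}

For a given $f$ we also have $f^*-f(x)\le f^*-\min_\D f$. So in (i) one may replace $\omega_{G,L}$ by $\min\{\omega_{G,L},f^*-\min_\D f\}$. The resulting threshold never exceeds~\eqref{eq:QVZ} or the error bound threshold $G\sup d/h$. It can be smaller than both by an arbitrary factor.

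\begin{example}[No linear error bound]\label{ex:square}
Let $h=x_1x_2$, and let $\D$ be $[0,1]^2$ or the grid $\{0,\frac1N,\dots,1\}^2$. For $x\in\D$, consider the chord of the square through $x$ in direction $(1,-1)$. Let $V$ have mean $x$ and take its values at the ends of this chord. Then $V\in\D$ has a coordinate equal to $0$ or $1$, so $d(V)\le h(V)$. Also $\Var V=2(h(x)-\E\,h(V))$. Hence
\[
Y_{G,L}\le\max\{G,L\}.
\]
On the square, both closedness and the linear error bound fail. On the grid they give the thresholds $N^2(f^*-\min_\D f)$ and $NG$.
\end{example}

\subsection{Multipliers that depend on the objective}

We now ask only that each smooth objective have some finite multiplier.

\begin{theorem}[Reformulation for every smooth objective]\label{thm:pointwise}
Problem~\eqref{P} has a Lagrangian reformulation for every smooth $f$ if and only if the following holds. For every $\bar c\in\R^n$ and every $\bar x\in\F$ with $\|\bar x-\bar c\|=d(\bar c)$, there are $\kappa,\delta>0$ such that
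\begin{equation}\tag{W}\label{W}
d(c)^2-\|x-c\|^2\le\kappa h(x)\qquad\text{whenever }x\in\D\text{ and }\|c-\bar c\|\le2\|x-\bar x\|\le\delta.
\end{equation}
In that case $d^2\le\kappa' h$ on $\D$ for some $\kappa'$.
\end{theorem}

\begin{proof}
Assume the condition, and let $\nabla f$ be $L$-Lipschitz with $L>0$. The map $c(x)=x-\nabla f(x)/L$ is $2$-Lipschitz, and $f(u)\le f(x)+\frac L2(\|u-c(x)\|^2-\|x-c(x)\|^2)$ for all $u$. Minimizing over $u\in\F$ gives
\begin{equation}\label{eq:step}
f^*-f(x)\le\tfrac L2\big(d(c(x))^2-\|x-c(x)\|^2\big).
\end{equation}
Let $\bar x\in\F$. If $f(\bar x)>f^*$, then $f^*-f<0$ near $\bar x$. If $f(\bar x)=f^*$, then~\eqref{eq:step} shows that $\bar x$ is a feasible point nearest to $\bar c=c(\bar x)$. Now~\eqref{W} and~\eqref{eq:step} give $f^*-f\le\frac L2\kappa h$ on $\D$ near $\bar x$. By Lemma~\ref{lem:basic}, a reformulation exists.

Conversely, suppose that the condition fails at $(\bar c,\bar x)$. Then there are $x_k\in\D$ and $c_k\in\R^n$ with $r_k:=\|x_k-\bar x\|\to0$, $\|c_k-\bar c\|\le2r_k$, and
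\[
q_k(x_k)<-k\,h(x_k),\qquad\text{where }q_k(u):=\|u-c_k\|^2-d(c_k)^2.
\]
Since $q_k\ge0$ on $\F$, the point $x_k$ is infeasible and $r_k>0$. Passing to a subsequence, assume $r_{k+1}\le r_k/4$. Let $q(u)=\|u-\bar c\|^2-d(\bar c)^2$, so that $q\ge0$ on $\F$ and $q(\bar x)=0$. The function $\ell_k=q_k-q$ is affine, with $\|\nabla\ell_k\|\le4r_k$ and $\ell_k(\bar x)\ge0$. In particular $\ell_k(x_k)\ge-4r_k^2$.

If $\ell_k(x_k)\ge0$ for infinitely many $k$, then $q(x_k)<-k\,h(x_k)$ for these $k$, and $y(q)=\infty$. Otherwise we may assume $|\ell_k(x_k)|\le4r_k^2$ for all $k$. Put
\[
f=q+\sum_k\chi_k\ell_k,\qquad\chi_k(u)=\chi\big((u-x_k)/r_k\big).
\]
The supports of the $\chi_k$ are disjoint and miss $\bar x$, and $|\ell_k|\le6r_k^2$ on the $k$th support. So $\chi_k\ell_k$, its gradient and its Hessian are $O(r_k^2)$, $O(r_k)$ and $O(1)$, uniformly in $k$. The series and its gradient therefore converge uniformly, and the partial sums have uniformly bounded Hessians. Hence $f$ is smooth.

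On the $k$th support $f=(1-\chi_k)q+\chi_kq_k$, and outside the supports $f=q$. Thus $f\ge0$ on $\F$ and $f(\bar x)=0$, so $f^*=0$. Since $f(x_k)=q_k(x_k)$, we get $y(f)=\infty$.

For the last claim, take $\bar c=\bar x$ and $c=x$ in~\eqref{W}, and apply Lemma~\ref{lem:basic}(ii).
\end{proof}

The conditions of Theorems~\ref{thm:uniform} and~\ref{thm:pointwise} can differ, even for $h\in C^2$.

\begin{example}[No common multiplier]\label{ex:cusp}
Let $\D=\{(s,t):0\le s\le1,\ \frac12s^{3/2}\le t\le s^{3/2}\}$ and $h=|s|^{5/2}-st$. Then $\F$ is the upper boundary curve. For $0<a\le1$, the objective $f=t-\frac32\sqrt a\,s$ belongs to $\cS_{2,1}$ and is minimized on $\F$ at $s=a$. The infeasible points with $s=a$ give $y(f)\ge1/a$, so~\eqref{U} fails.

Yet every smooth $f$ has a reformulation. Since $d\le h/s$ for $s>0$, we need only bound $f^*-f$ near the origin, and only when the origin is optimal. Let $p=\nabla f(0)$. Optimality forces $p_1>0$, or $p_1=0<p_2$, or $p=0$. In the first two cases $f\ge f^*$ on $\D$ near the origin. In the third, $\|\nabla f\|=O(s)$ on $\D$, so $f^*-f(s,t)\le O(s)(s^{3/2}-t)=O(h)$.
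\end{example}

\subsection{Smooth constraints}

Call $\D$ \emph{locally polyhedral} if every $\bar x\in\D$ has a \emph{chart} $(\Phi,O,K)$ of the following kind. The set $O$ is an open ball about $0$, the set $K$ is a polyhedral convex cone, and $\Phi$ is a $C^2$ diffeomorphism from $O$ onto an open set, with
\[
\Phi(0)=\bar x,\qquad\Phi(K\cap O)=\D\cap\Phi(O).
\]
Polytopes are locally polyhedral. So are their finite disjoint unions, which include finite sets and bounded mixed-integer linear sets. So are sets defined by $C^2$ equations and inequalities whose active gradients are linearly independent.

Write $T_S(x)$ for the Bouligand tangent cone of $S$ at $x$. For $x\in\F$, let
\[
C(x):=\{w\in T_\D(x):\nabla h(x)\tr w=0\}.
\]
This closed convex cone contains $T_\F(x)$. \emph{Guignard's condition} at $x$ is the equality $C(x)=\overline{\conv}\,T_\F(x)$. We first show that it severely restricts the shape of $\F$.

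\begin{lemma}\label{lem:faces}
Let $\D$ be locally polyhedral and let $h$ be $C^2$ near $\D$. Assume that Guignard's condition holds on $\F$, or that~\eqref{P} has a Lagrangian reformulation for every objective $\|x-c\|^2$ with $c\in\R^n$. Then, in each chart at a feasible point, $\Phi^{-1}(\F)=Z\cap O$ for a union $Z$ of faces of $K$. Moreover, Guignard's condition holds on $\F$ in both cases.
\end{lemma}

\begin{proof}
Either assumption implies the following property.
\begin{itemize}
\item[(M)] If $x\in\F$ is a local minimizer on $\F$ of a function $g$ that is $C^2$ near $x$, then $\nabla g(x)\tr w\ge0$ for all $w\in C(x)$.
\end{itemize}
Under the first assumption, (M) holds because the inequality is valid on $T_\F(x)$. Under the second, let $f(u)=\nabla g(x)\tr(u-x)+M\|u-x\|^2$. By Taylor's theorem, $x$ minimizes $f$ on all of $\F$ when $M$ is large. Up to scaling and a constant, $f$ has the form $\|u-c\|^2$. So $x$ minimizes $f+y(f)h$ on $\D$, and the first-order condition gives (M).

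Property (M), the tangent cones and $C(x)$ are preserved by $C^2$ changes of coordinates. We therefore work in the chart. Call a face $Q$ of $K$ \emph{mixed} if $O\cap\ri Q$ contains both feasible and infeasible points, where $\ri$ denotes relative interior. Suppose that there is a mixed face, and choose one, $Q$, of largest dimension.

If a face $Q'$ strictly contains $Q$, then $O\cap\ri Q'$ has no feasible point. Otherwise it would be entirely feasible, since $Q'$ is not mixed, and by continuity so would $O\cap Q$.

The set $O\cap\ri Q$ is connected, so it contains a feasible point $z$ that is a limit of its infeasible points. Choose such an infeasible point $c$ close to $z$. Then the closed ball in the span of $Q$ with center $c$ and radius $\|c-z\|$ lies in $O\cap\ri Q$. Let $u$ be a feasible point of this ball nearest to $c$.

Every point of $K$ near $u$ lies in the relative interior of a face that contains $Q$. So all feasible points near $u$ lie in $Q$, and $u$ locally minimizes $g=\|\cdot-c\|^2$ on the feasible set. Let $w=c-u\neq0$. Both $u+tw$ and $u-tw$ lie in $K$ for small $t$, and $h\ge0=h(u)$ there. Hence $w\in C(u)$. But $\nabla g(u)\tr w=-2\|w\|^2<0$, contradicting (M).

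Thus no face is mixed. Since the feasible set is closed in $O$, it equals $Z\cap O$ for a union $Z$ of faces. Its tangent cone at $0$ is $Z$, and $\conv Z$ is a polyhedral cone. If some $w\in C(0)$ were outside $\conv Z$, there would be a linear function nonnegative on $Z$ and negative at $w$. This again contradicts (M).
\end{proof}

\begin{theorem}[Smooth Lagrangian reformulation]\label{thm:guignard}
Let $\D$ be locally polyhedral and let $h$ be $C^2$ near $\D$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Problem~\eqref{P} has a Lagrangian reformulation for every smooth $f$.
\item For all $G,L>0$ there is a finite $Y$ such that~\eqref{Dy} is equivalent to~\eqref{P} for all $f\in\cS_{G,L}$ and all $y$ with $\min_jy_j>Y$.
\item Guignard's condition holds at every point of $\F$, and $d^2\le\kappa h$ on $\D$ for some $\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
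Clearly (ii) implies (i). By Lemma~\ref{lem:faces} and Theorem~\ref{thm:pointwise}, (i) implies (iii).

Assume (iii). By Theorem~\ref{thm:uniform} it suffices to prove~\eqref{U}. Fix $\bar x\in\F$. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:omega}, we need to bound $f^*-f$ by a multiple of $h$ on $\D$ near $\bar x$. The multiple and the neighborhood must be independent of $f\in\cS_{1,1}$.

Take a chart at $\bar x$, with $Z$ as in Lemma~\ref{lem:faces}. Shrink $O$ so that $\Phi$ is bi-Lipschitz with bounded second derivatives. Let $g=f\circ\Phi-f^*$. Then $g\ge0$ on $Z\cap O$, and both $g$ and $\nabla g$ are $M$-Lipschitz on $O$, with $M$ independent of $f$. From now on write $h$ for $h\circ\Phi$, and put
\[
a=\nabla h(0),\qquad q(w)=\tfrac12w\tr\nabla^2h(0)w,\qquad C=\{w\in K:a\tr w=0\}.
\]
By (iii), $C=\conv Z$, and $\dist(x,Z)^2\le\kappa'h(x)$ for small $x\in K$. None of the constants or neighborhoods below depends on $f$.

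\smallskip\noindent\emph{Claim 1. There is $\kappa_1>0$ such that every $w\in C$ is the mean of a random vector $U$ in $Z$ with $\|U\|\le\kappa_1\|w\|$ and $\Var U\le\kappa_1q(w)$.}

For $w\in C$ we have $q(w)=\lim_{t\downarrow0}h(tw)/t^2$. Hence $q=0$ on $Z$. Since $Z$ is a closed cone, the error bound gives $q>0$ on $C\setminus Z$. Because $C=\conv Z$, finitely many unit vectors $v_1,\dots,v_N\in Z$ generate $C$.

For $w=0$ take $U=0$. Otherwise, by Carath\'eodory's theorem, $w=\sum_i\lambda_iv_i$ with $\lambda\ge0$ supported on linearly independent vectors. So $s:=\sum_i\lambda_i$ is at most a fixed multiple of $\|w\|$. Apply Lemma~\ref{lem:round} to $q$ and $w/s$, and let $U$ be $s$ times the resulting random vector. Then $U\in C$ and $q(U)=0$, so $U\in Z$. Also $\|U\|\le s$. The variance bound is preserved because $q$ is homogeneous of degree two.

\smallskip\noindent\emph{Claim 2. For small $w\in C$ we have $-g(w)\le M\kappa_1h(w)$.}

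The function $\rho=h-q$ vanishes on $Z\cap O$, and $\nabla^2\rho(0)=0$. So $\nabla\rho$ is $(1/\kappa_1)$-Lipschitz on some ball about $0$ inside $O$. For small $w$, the vector $U$ of Claim 1 stays in this ball. By~\eqref{eq:jensen},
\[
0=\E\,\rho(U)\le\rho(w)+\tfrac12q(w)=h(w)-\tfrac12q(w).
\]
Thus $q(w)\le2h(w)$. Applying~\eqref{eq:jensen} to $g$ now gives
\[
0\le\E\,g(U)\le g(w)+\tfrac12M\kappa_1q(w)\le g(w)+M\kappa_1h(w).
\]

\smallskip\noindent\emph{Claim 3. There is $\sigma>0$ such that every small $x\in K$ can be written as $w+z$, with $w\in C$, $\|w\|=O(\|x\|)$ and $h(x)\ge h(w)+\frac\sigma2\|z\|$.}

Fix finitely many unit generators $v$ of $K$. Each has $a\tr v\ge0$, because $0$ minimizes $h$ on $K\cap O$. Let $\sigma$ be the least positive value of $a\tr v$, or $1$ if there is none. Express $x$ as a nonnegative combination of the generators. Let $w$ collect the terms with $a\tr v=0$, and let $z$ collect the others. Then $w\in C$ and $\sigma\|z\|\le a\tr z=a\tr x$, so $z$ and $w$ are $O(\|x\|)$. For small $x$ we have $\|\nabla h-a\|\le\sigma/2$ on the segment $[w,x]$. Hence $h(x)-h(w)\ge a\tr z-\frac\sigma2\|z\|\ge\frac\sigma2\|z\|$.

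\smallskip
By Claims 2 and 3, every small $x\in K$ satisfies
\[
-g(x)\le M\kappa_1h(w)+M\|z\|\le M\max\{\kappa_1,2/\sigma\}\,h(x),
\]
which is the required bound.
\end{proof}

\begin{example}[Both parts of (iii) are needed]
For $h=x^2$ on $[0,1]$ we have $d^2=h$, but Guignard's condition fails at $0$. For $h=x_1x_2x_3$ on $[0,1]^3$, each cone $C(x)$ is generated by signed coordinate directions tangent to $\F$, so Guignard's condition holds. However, $d^2/h=1/t$ at $(t,t,t)$. In each case some smooth objective has no Lagrangian reformulation.
\end{example}

\section{Reformulations of particular problems}
\label{sec:apps}

\subsection{Quadratic constraints over polytopes}

When $h$ is quadratic and $\D$ is a polytope, the characterization becomes finite and the multiplier explicit. Let $\cV_0$ and $\cV_1$ be the sets of feasible and infeasible vertices of $\D$, and let $R$ be the diameter of $\D$. For $v\in\cV_0$ and any vertex $w$, put
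\[
b(v,w)=\nabla h(v)\tr(w-v)\ge0.
\]
Let $\eta$ be the least of the positive values $b(v,w)$ and of $\min\{h(x):x\in\conv\cV_1\}$. The latter is omitted if $\cV_1=\emptyset$.

\begin{theorem}[Edge criterion]\label{thm:edge}
Let $\D$ be a polytope, let $h$ be a polynomial of degree at most two, and let $\F\ne\D$. Problem~\eqref{P} has a Lagrangian reformulation for every smooth $f$ if and only if
\begin{enumerate}[label=(\alph*)]
\item $\F$ is a union of faces of $\D$, and
\item $b(v,w)>0$ for every edge $[v,w]$ with $v\in\cV_0$ and $w\in\cV_1$.
\end{enumerate}
In that case $\eta>0$. Moreover, if $f$ is $G$-Lipschitz and $\nabla f$ is $L$-Lipschitz on $\D$, then~\eqref{Dy} is equivalent to~\eqref{P} whenever
\[
\min_jy_j>\frac{\max\{GR,\ LR^2/2\}}{\eta}.
\]
If (a) or (b) fails, some objective $\|x-c\|^2$ has no Lagrangian reformulation.
\end{theorem}

\begin{proof}
Suppose that every objective $\|x-c\|^2$ has a reformulation. Apply Lemma~\ref{lem:faces} with translations as charts, so that $K=T_\D(x)$. If $x$ is a feasible point in the relative interior of a face $Q$, then $Z$ contains the smallest face of $K$, which is the subspace parallel to $Q$. So $\F\cap\ri Q$ is open and closed in $\ri Q$, and (a) follows.

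Next, let $[v,w]$ be an edge with $v\in\cV_0$ and $b(v,w)=0$. Then $w-v\in C(v)=\conv Z$. This vector spans an extreme ray of $T_\D(v)$, so it belongs to $Z$. Hence $h$ vanishes on an initial segment of the edge, and so $h(w)=0$. This proves (b).

Conversely, assume (a) and (b). By (a), a convex combination of vertices that is feasible uses only feasible vertices. So $\cV_0\neq\emptyset$, $h>0$ on $\conv\cV_1$, and $\eta>0$. Fix $x\in\D$. Write it as a convex combination of vertices in which the total weight $t$ on $\cV_1$ is as small as possible.

We claim that $b(v,w)>0$ whenever $v\in\cV_0$ and $w\in\cV_1$ both have positive weight. Write $w-v=\sum_u\mu_u(u-v)$, where $u$ runs over the neighbors of $v$ and $\mu_u\ge0$. If $b(v,w)=0$, then $\sum_u\mu_ub(v,u)=0$, so by (b) only feasible $u$ have $\mu_u>0$. In the representation of $x$, replace $\epsilon w$ by
\[
\epsilon\Big(1-\sum_u\mu_u\Big)v+\epsilon\sum_u\mu_uu.
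\]
For small $\epsilon>0$ the weights stay nonnegative and $t$ decreases, a contradiction.

Now write $x=(1-t)x_0+tx_1$, where $x_0$ and $x_1$ are the weighted averages of the feasible and infeasible vertices used. If one group is absent, take the corresponding point to be any feasible vertex. By~\eqref{eq:polar} and the claim,
\[
h(x)=(1-t)^2h(x_0)+2t(1-t)B_h(x_0,x_1)+t^2h(x_1)\ge(1-t)^2h(x_0)+\eta t.
\]
Lemma~\ref{lem:round} on $\conv\cV_0$ gives a random vector $U$ in $\F$ with mean $x_0$ and $\Var U\le R^2h(x_0)/\eta$. Let $V=(1-t)U+tx_1$. Then $V\in\D$, $\E V=x$ and $d(V)\le tR$. By~\eqref{eq:cost},
\[
f^*-f(x)\le GRt+\frac{LR^2}{2\eta}(1-t)^2h(x_0)\le\frac{\max\{GR,LR^2/2\}}{\eta}\,h(x).
\]
Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{remark}[Size of the multiplier]
If $h$ and the inequalities defining $\D$ are rational, then $\eta$ has polynomial bit size. This is clear for the numbers $b(v,w)$. The minimum over $\conv\cV_1$ is attained in the hull of at most $n+1$ vertices, so it is the value of a rational quadratic program of polynomial size. A rational quadratic program with an optimal solution has one of polynomial size~\cite{Vav}.
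\end{remark}

\begin{example}[Set packing with continuous variables]
Let $E$ be the edge set of a graph on $\{1,\dots,n\}$, and let $J\subseteq\{1,\dots,n\}$. On $\D=[0,1]^n$ take
\[
h(x)=\sum_{ij\in E}x_ix_j+\sum_{i\in J}x_i(1-x_i).
\]
The smallest face containing a feasible point is feasible, so (a) holds. Since $h$ is concave along each edge of the cube, $b(v,w)\ge h(w)$ on edges, so (b) holds. The slack-free set packing reformulation of~\cite{QVZ} therefore extends to any mixture of binary and continuous variables. For quadratic $f$ it is a box-constrained quadratic program in the original variables.
\end{example}

\subsection{Mixed-integer problems}

Let $A\in\R^{m\times n}$ have columns $A_i$, let $\beta\in\R^m$, and let $J\subseteq\{1,\dots,n\}$. Put $p_J(x)=\sum_{i\in J}x_i(1-x_i)$. The following problems, all over $x\in[0,1]^n$, are studied in~\cite{QVZ}:
\begin{align}
&\min\{f(x):Ax=\beta,\ p_J(x)=0\},\tag{B}\label{B0}\\
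&\min\{f(x)+y\|Ax-\beta\|^2:p_J(x)=0\},\tag{B$^1_y$}\label{B1}\\
&\min\{f(x)+z\,p_J(x):Ax=\beta\},\tag{B$^2_z$}\label{B2}\\
&\min\{f(x)+y\|Ax-\beta\|^2+z\,p_J(x)\}.\tag{B$^3_{yz}$}\label{B3}
\end{align}
That article proves them equivalent for smooth $f$ and large $y,z$ when all variables are binary. It asks whether this remains true for general $J$.

\begin{corollary}\label{cor:mixed}
Assume that~\eqref{B0} is feasible.
\begin{enumerate}[label=(\roman*)]
\item If $\nabla f$ is Lipschitz on $[0,1]^n$, then~\eqref{B2} is equivalent to~\eqref{B0} for all large $z$.
\item If also $A_i=0$ for every $i\notin J$, then the four problems are equivalent for all large $y$ and $z$.
\item If $A_i\ne0$ for some $i\notin J$, there is an affine $f$ for which~\eqref{B1} and~\eqref{B3} have smaller optimal values than~\eqref{B0} for all $y,z$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Theorem~\ref{thm:edge} to $h=p_J$ on $\{x\in[0,1]^n:Ax=\beta\}$. Fixing the coordinates in $J$ at binary values defines a face, which gives (a). Concavity of $h$ gives (b). The case $\F=\D$ is trivial, here and in (ii).

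(ii) Take $h=\|Ax-\beta\|^2+p_J$ on $[0,1]^n$. Feasibility depends only on the binary coordinates, so (a) holds. An edge from a feasible to an infeasible vertex changes a coordinate in $J$ and has $b(v,w)=1$, so (b) holds. This settles~\eqref{B3}. Problem~\eqref{B1} is the restriction of~\eqref{B3} to a set that contains all its optimal solutions.

(iii) Let $\bar x$ be feasible. Choose a sign $\sigma$ such that $\bar x+t\sigma e_i\in[0,1]^n$ for small $t>0$, and let $f(x)=-\sigma A_i\tr(Ax-\beta)$. Then~\eqref{B0} has value $0$. At $\bar x+t\sigma e_i$ both relaxations have objective $\|A_i\|^2(yt^2-t)$, which is negative for small $t>0$.
\end{proof}

Part (i) can also be deduced from the error bound for concave functions in~\cite{LPN}. Part (iii) shows that the finite convergence of~\eqref{B1} for convex quadratic objectives, mentioned at the end of~\cite{QVZ}, needs the unsquared norm used in~\cite{FAS,GAD}.

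\subsection{Nonnegative orthogonality constraints}

Let $1\le k\le p$, and consider
\begin{equation}\label{eq:orth}
\min\{f(X):X\in\R^{p\times k},\ X\tr X=I,\ X\ge0\}.
\end{equation}
Write $X_j$ for the columns of $X$ and $X^\pm$ for its positive and negative parts. Matrices carry the Frobenius norm. Set
\[
\D=\{X\ge0:\|X_j\|=1\text{ for all }j\},\quad h(X)=\sum_{j<l}X_j\tr X_l,\quad r(X)=\|X\tr X-I\|+\|X^-\|.
\]
For $1<k<p$, neither $h$ nor $r$ gives a linear error bound on $\D$. Indeed, let $X_j=\sqrt{1-t^2}\,e_j+te_p$ for $j=1,2$ and $X_j=e_j$ otherwise. Then $d(X)\ge t$, while $h(X)$ and $r(X)$ are $O(t^2)$.

Jiang, Meng, Wen and Chen~\cite{JMWC} verified Guignard's condition and a square-root error bound for this problem. With the polynomial penalty $h$, their theorem recovers an optimal solution after rounding and solving a further restricted problem. Qian, Pan and Xiao~\cite{QPX} penalize $X^-$ on the Stiefel manifold, using a linear error bound that holds at feasible matrices without zero rows. For smooth objectives, no postprocessing and no condition on rows is needed.

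\begin{corollary}\label{cor:orth}
Let $G,L>0$, and let $\mathcal Y$ be a compact set containing the feasible set of~\eqref{eq:orth}, for example the Stiefel manifold. There is $Y$ such that, for all $y>Y$ and all $f\in\cS_{G,L}$, both $\min_\D(f+yh)$ and $\min_{\mathcal Y}(f+yr)$ are equivalent to~\eqref{eq:orth}.
\end{corollary}

\begin{proof}
The active constraints of $\D$ have independent gradients, so $\D$ is locally polyhedral. We check Theorem~\ref{thm:guignard}(iii), following the arguments of~\cite{JMWC}.

Let $X$ be feasible and $W\in C(X)$. Tangency to $\D$ gives $W_j\tr X_j=0$, and $W_{ij}\ge0$ wherever $X_{ij}=0$. The columns of $X$ have disjoint supports. So the equation $\sum_j\sum_{l\ne j}W_j\tr X_l=0$ forces $W_j$ to vanish on the supports of the other columns of $X$. Replacing only $X_j$ by $(X_j+tW_j)/\|X_j+tW_j\|$ therefore preserves feasibility for small $t\ge0$. Hence $W$ is a sum of $k$ elements of $T_\F(X)$, and Guignard's condition holds.

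Next let $X\in\D$ with $h(X)<1$. Keep one largest entry in each row and set the others to zero. The resulting matrix $\hat X$ has $\|X-\hat X\|^2\le h(X)$, so its columns are nonzero. Normalizing them gives a feasible matrix and moves column $j$ by $1-\|\hat X_j\|\le\|X_j-\hat X_j\|$. Thus $d(X)^2\le4h(X)$, and Lemma~\ref{lem:basic}(ii) gives $d^2\le\kappa h$ on $\D$. Theorem~\ref{thm:guignard} now gives the first equivalence, and Theorem~\ref{thm:uniform} gives $\omega\le\kappa'h$ on $\D$.

For the second equivalence, note that $\omega$ depends only on $\F$. Given any matrix $X$ near $\F$, normalize the columns of $X^+$ to obtain $X'\in\D$. Since
\[
\big|1-\|X_j^+\|\big|\le\big|1-\|X_j\|^2\big|+\|X_j^-\|\le r(X),
\]
we have $\|X-X'\|=O(r(X))$. Also $|h(X)|=O(r(X))$, so $h(X')=O(r(X))$. As $\omega$ is $1$-Lipschitz,
\[
\omega(X)\le\kappa'h(X')+\|X-X'\|=O(r(X)).
\]
Apply Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:uniform} to the pair $(\mathcal Y,r)$.
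\end{proof}

\section{Final Remarks}
\label{sec:final}

The closedness hypothesis of~\cite{QVZ} is the exact condition for continuous objectives, and the linear error bound is the exact condition for $C^1$ objectives. With a Lipschitz gradient, the exact conditions are the strictly weaker~\eqref{U} and~\eqref{W}. For $C^2$ constraints on locally polyhedral sets, both reduce to Guignard's condition and a square-root error bound.

These results concern global solutions, and we make no claim about local minimizers of~\eqref{Dy}. Also, Theorems~\ref{thm:uniform} and~\ref{thm:pointwise} allow nonsmooth constraints, but Theorem~\ref{thm:guignard} does not. We leave open whether an equally simple criterion exists for $h=\|g\|$ with a general smooth map $g$.

\end{document}
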